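# A Short Proof of the Optimality of Bounded Dirichlet Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet Sampling is a family of bandit algorithms introduced by Baudry, Saux and Maillard (2021). We give a short proof of their main guarantee, the regret bound for bounded rewards with an unknown upper bound. The proof counts the leader's samples instead of the rounds, and controls the best arm by coupling the Dirichlet weights with the data. No divergence is ever evaluated at an empirical distribution. One further step, based on Wald's identities, gives the $O(1)$ remainder that was stated but not reached by the original argument. We prove it outside one boundary case, where we show that it can fail and give the sharp replacement. The same tools yield the guarantee for light-tailed rewards in a few lines.

## 1 Introduction

A stochastic bandit has $K$ arms, and arm $k$ returns independent rewards with law $\nu_k$ and mean $\mu_k$. We take arm 1 to be the unique best arm and write $\Delta_k=\mu_1-\mu_k$. If $N_k(T)$ counts the pulls of arm $k$ up to time $T$, the regret is $\sum_k\Delta_k\mathbb E[N_k(T)]$. For rewards bounded above by $B$, any policy with subpolynomial regret on all instances satisfies, for $k\ge2$,

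$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}^B(\nu_k,\mu_1)},\qquad \mathcal K_{\inf}^B(\nu,\mu)=\inf\{\mathrm{KL}(\nu,G):G((-\infty,B])=1,\ \mathbb E_G[X]>\mu\}$$

(Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Theorem 2 of Baudry, Saux and Maillard (2021), hereafter BSM, states that Bounded Dirichlet Sampling (BDS) attains this rate for an explicit enlarged value of $B$, without knowing an upper bound on the rewards. This is the theorem we reprove.

**Overview of existing proofs.** The proof of BSM has three parts.

1. A regret decomposition, adapted from Chan (2020), examines each window of rounds $[r/4,r]$. It treats changes of leader and long runs of lost duels separately.
2. Exploration of the best arm follows Riou and Honda (2020). One rounds the rewards, integrates the Dirichlet density, compares the result with a multinomial likelihood, and invokes a uniform gap between two values of $\mathcal K_{\inf}$.
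3. The leading term comes from the Dvoretzky–Kiefer–Wolfowitz inequality, the Lévy metric, and the continuity of $\mathcal K_{\inf}$ in its three arguments.

Later work treats neighbouring algorithms, still through divergences. Baudry, Suzuki and Honda (2023) simplify the analysis of a modified Thompson Sampling with known range, using two-sided estimates of the sampling probabilities. Belomestny et al. (2023) prove sharp deviation bounds for Dirichlet sums. Chang (2026) and Vashishtha and Maillard (2026) use divergence estimates for binned rewards. We know of no other proof for BDS.

**Motivations.** Each of the three parts estimates more than the theorem needs, and we replace each by a direct argument.

1. After an integrable burn-in, a suboptimal leader gains a sample only when the best arm loses a duel. This gives the decomposition on every sample path.
2. The data and the Dirichlet weights can each be generated from $n$ uniform points. The best arm wins whenever the two sets of points have the same histogram, and there are only polynomially many histograms.
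3. For a suboptimal arm, one Chernoff bound reduces everything to a scalar random walk.

Besides textbook probability, we use the Brunn–Minkowski inequality and the dual formula for $\mathcal K_{\inf}$. The latter only identifies the constant. No lemma of BSM is assumed.

**Outline.** Section 2 recalls the algorithms and Section 3 states the results. Appendices A–C contain the complete proofs. Appendix D, which the proofs do not use, gives counterexamples showing why the printed statements need amending.

## 2 Dirichlet Sampling Algorithms

**Round-based algorithm.** Let $X_{k,1},X_{k,2},\dots$ be the rewards of arm $k$, and let $\hat\mu_{k,n}$ be the average of the first $n$. Round 1 pulls every arm. From now on, $N_k(r)$ counts pulls during the first $r$ rounds. This dominates the count during the first $r$ pulls.

After round $r$, the *leader* $\ell^r$ is an arm with the most samples. Ties go to the best empirical mean and are then broken at random. The leader's sample size $m_r$ satisfies $r/K\le m_r\le r$. Each arm with fewer than $m_r$ samples plays a duel against the leader. Round $r+1$ pulls the winning challengers, or the leader if there are none.

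**Challenger's index.** Let $\mu$ be the leader's empirical mean, which we call the *threshold*. A challenger with data $x_1,\dots,x_n$ wins if its average is at least $\mu$, or if

$$\sum_{i=1}^n w_ix_i+w_{n+1}b\ge\mu .$$

Here $w$ is a fresh uniform point of the simplex and $b$ is the *bonus*. BDS and Robust Dirichlet Sampling (RDS) use

$$b_{\rm BDS}=\max\Big\{\max_i x_i+\gamma,\ \mu+\frac\rho n\sum_{i=1}^n(\mu-x_i)_+\Big\},\qquad b_{\rm RDS}=\mu+\frac{\rho_n}n\sum_{i=1}^n(\mu-x_i)_+ ,$$

with positive parameters $\gamma,\rho,\rho_n$.

Write $\pi_{k,n}(\mu)$ for the probability that arm $k$ wins against the threshold $\mu$, given its $n$ observations. We realize the duels with independent standard exponential variables $\xi_{k,r}$: after round $r$, challenger $k$ wins exactly when

$$\xi_{k,r}\ge-\log\pi_{k,N_k(r)}(\mu).\tag{1}$$

This does not change the law of the algorithm.

## 3 Regret Analysis and Technical Results

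We begin with a decomposition valid for any bonus. Throughout, $C$ denotes a finite constant that may change from line to line. It depends on the instance and the parameters, but not on $T$, rounds or sample sizes.

**Condition 1 (C1).** For each arm $j$ and each $x\neq\mu_j$ there is $I_j(x)>0$ such that, for all $n$, $\mathbb P(\hat\mu_{j,n}\ge x)\le e^{-nI_j(x)}$ if $x>\mu_j$, and $\mathbb P(\hat\mu_{j,n}\le x)\le e^{-nI_j(x)}$ if $x<\mu_j$.

Fix $0<\epsilon<\min_{j\ge2}\Delta_j$ and set

$$J=\bigcup_{j\ge2}[\mu_j-\epsilon,\mu_j+\epsilon],\qquad\theta=\max J<\mu_1,\qquad Q_n=\sup_{\mu\in J}\frac{\mathbf 1(\hat\mu_{1,n}<\mu)}{\pi_{1,n}(\mu)} .$$

The quantity we track is the largest sample size of a suboptimal leader,

$$D_T=\max\{m_r:r\le T,\ \ell^r\ne1\}\qquad(\max\emptyset=0).$$

**Theorem 1 (Regret decomposition).** *Assume (C1). For $k\ge2$, let $n_k(T)$ be the expected number of rounds $r<T$ after which arm $k$ wins a duel against arm 1. Then*

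$$\mathbb E[N_k(T)]\le1+n_k(T)+\mathbb E[D_T],\qquad\mathbb E[D_T]\le C+\sum_{n\ge1}\mathbb E[\min(T,Q_n)].$$

To compare with BSM, let $Q_{n,j}$ be the supremum over the $j$-th interval of $J$ alone. Since $\mathbb E[\min(T,Q_{n,j})]\le Te^{-nI_1(\mu_j+\epsilon)}$, we obtain

$$\mathbb E[N_k(T)]\le n_k(T)+\sum_{j=2}^K\ \sum_{n=1}^{\lceil2\log T/I_1(\mu_j+\epsilon)\rceil}\mathbb E[Q_{n,j}]+C .$$

This is their Theorem 1, with the cut-off used in their proof, except that they place the supremum outside the expectation. The order is irrelevant when $\pi_{1,n}$ is nonincreasing. For an arbitrary bonus, the supremum cannot be moved outside (Appendix D.3).

We use the following form of their exploration condition.

**Condition 2 (C2).** $\sum_n\mathbb E[Q_n]<\infty$.

**Corollary 2 (Controlled regret).** *Assume (C1) and (C2), and fix $k\ge2$. Suppose that a deterministic function $f$ and an integrable random variable $L$ satisfy $-\log\pi_{k,n}(\hat\mu_{1,m})\ge f(n)$ for all $m\ge n\ge L$. Then*

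$$\mathbb E[N_k(T)]\le\#\{n:f(n)\le\log T\}+O(1).$$

### 3.1 Technical tools: the probability of winning a duel

The first lemma is a direct computation. Part (i) is the known Chernoff bound (Gaffke, 2005; Riou and Honda, 2020). Part (ii) sharpens the bound $e^{-n/\rho}$ used by BSM.

**Lemma 3 (Product bounds).** *Let $\pi$ be the winning probability with data $x_1,\dots,x_n$, bonus $b$ and threshold $\mu$.*

*(i) If $\beta\ge b$ and $\beta>\max(\mu,x_1,\dots,x_n)$, then $\pi\le\prod_i\frac{\beta-\mu}{\beta-x_i}$. Equality holds if $\beta=b$ and all $x_i<\mu$.*

*(ii) If $b\ge\mu+\frac\rho n\sum_i(\mu-x_i)_+$, then $\pi\ge(1+1/\rho)^{-n}$.*

The second lemma replaces all lower bounds in terms of $\mathcal K_{\inf}$.

**Lemma 4 (Negative moment).** *Let $X_1,X_2,\dots$ be i.i.d. in a bounded interval $[a,B]$, let $\theta<\mathbb E[X_1]$, and put*

$$g_n(\mu)=\mathbb P_w\Big(\sum_{i=1}^nw_iX_i+w_{n+1}B\ge\mu\Big).$$

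*There are $q>1$ and $M<\infty$ such that $\mathbb E[g_n(\theta)^{-q}]\le(n+1)^M$ for all $n$.*

A polynomial bound suffices because the best arm needs its random index only on an exponentially unlikely event. Since $q>1$, Hölder's inequality combines the two facts.

### 3.2 Theoretical guarantees

For $k\ge2$, write $d_k=\mathbb E_{\nu_k}[(\mu_1-X)_+]>0$.

**Optimality for bounded distributions.**

**Theorem 5 (Optimality of BDS).** *Let each $\nu_j$ have bounded support, contained in $(-\infty,B_j]$. Assume $\nu_1([B_1-\gamma,B_1])\ge p$ for some $p\in(0,1)$, and let $\rho>(1-p)/p$. For $k\ge2$ put*

$$u=B_k+\gamma,\qquad v=\mu_1+\rho d_k,\qquad\kappa=\mathcal K_{\inf}^{\max(u,v)}(\nu_k,\mu_1).$$

*If $u\ne v$, then BDS satisfies*

$$\mathbb E[N_k(T)]\le\frac{\log T}\kappa+O(1).$$

*If $u=v$, the same bound holds with remainder $O(\sqrt{\log T})$.*

Since $-1/\log(1-p)>(1-p)/p$, this covers the whole range $\rho\ge-1/\log(1-p)$ of BSM. The statement differs from their printed one in three other respects.

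- They print $(\mu_1-\mu_k)_+$ inside the expectation defining $v$. Their bonus and their proof show that $(\mu_1-X)_+$ is meant.
- They state the mass condition for the arms $k\ge2$, but their proof applies it to arm 1. It is needed for arm 1 (Appendix D.1) and for no other arm.
- They state the remainder $O(1)$ without exception, while their proof gives $\log T/(\kappa-\epsilon_0)+O(1)$ for each small $\epsilon_0>0$. When $u=v$, a term of order $\sqrt{\log T}$ can really occur (Appendix D.2).

**Robust regret for light-tailed distributions.** A law is light-tailed if its moment generating function is finite near 0. For $n\ge2$, let $z_n$ be the quantile of $\nu_k$ of order $\exp(-(n\log n)^{-2})$, and let $c_n=\max(z_n-\mu_1,\rho_nd_k)$.

**Theorem 6 (Robustness of RDS).** *Suppose that all arms are light-tailed, $\rho_n\to\infty$ and $\rho_n=o(n)$. For $k\ge2$ and $0<\delta<\Delta_k$, RDS satisfies*

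$$\mathbb E[N_k(T)]\le\#\Big\{n\ge2:n\le\frac{c_n\log T}{\Delta_k-\delta}\Big\}+O(1).$$

*If $\rho_n=O(\log n)$, this is $O(\log T\log\log T)$.*

This is Theorem 4 of BSM, with the bonus level $\mu_1+\rho_nd_k$ from their proof where their statement prints $\rho_n$.

## 4 Conclusion

The optimality of BDS follows from a count of the leader's samples, a count of histograms and a scalar random walk. The first count applies to any duel rule within this round structure. The second uses only the range and the mean of the rewards. We have not treated Quantile Dirichlet Sampling, the third algorithm of BSM, and we have not tried to optimize the additive constants.

## A Proof of the regret decomposition

Borrowing the language of quick convergence (Lai, 1976), we say that a property of $n$ holds *quickly* if it holds for all $n\ge L$, for some integrable random integer $L\ge1$. This is the case when $\sum_n\mathbb P(\text{it fails at some }i\ge n)<\infty$, and in particular when $\sum_n n\,\mathbb P(\text{it fails at }n)<\infty$. Finitely many such properties share a common $L$.

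If $Z_1,Z_2,\dots$ are i.i.d. with all moments finite, then

$$\Big|\sum_{i\le n}(Z_i-\mathbb E Z_i)\Big|\le n^{2/3}\quad\text{holds quickly.}\tag{2}$$

Indeed, the 18th moment of the sum is $O(n^9)$, so the failure probability is $O(n^{-3})$ by Markov's inequality.

**Proof of Theorem 1.** By (C1), there is an integrable $L\ge1$ such that $\hat\mu_{1,n}>\theta$ and $\hat\mu_{j,n}\in J$ for all $j\ge2$ and $n\ge L$.

Challengers have fewer samples than the leader. Hence $m_r$ increases by one when the leader is pulled, and is otherwise unchanged. If $N_1(r)=m_r\ge L$, then arm 1 wins any tie, so it is the leader and $N_1(r+1)=m_{r+1}$. By induction, it then leads forever.

Now take $L\le m<D_T$, and consider the round $r<T$ with $m_r=m$ and $m_{r+1}=m+1$. A suboptimal arm leads at some later round, so $N_1(r)<m$. The leader was pulled, so arm 1 lost its duel, against a threshold in $J$. Therefore

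$$D_T\le L+\sum_nG_n,$$

where $G_n\le T$ counts the duels before round $T$ that arm 1 loses with $n$ samples against a threshold in $J$.

Condition on all reward sequences. If $Q_n=0$, then $G_n=0$. Otherwise, each duel of this kind is won with conditional probability at least $1/Q_n$, and the first win raises the sample size above $n$. As in Agrawal and Goyal (2012), comparison with a geometric variable gives $\mathbb E[G_n]\le\mathbb E[\min(T,Q_n)]$. This proves the bound on $\mathbb E[D_T]$.

Finally, a pull of arm $k$ decided after a round $r<T$ with $\ell^r\ne1$ has $N_k(r)\le m_r\le D_T$. Distinct pulls have distinct values of $N_k(r)$, so there are at most $D_T$ such pulls. Every other pull, except the first, follows a win against arm 1. ∎

**Proof of Corollary 2.** Theorem 1 and (C2) give $\mathbb E[D_T]\le C$. Consider a pull of arm $k$ decided after round $r<T$, with $n=N_k(r)>L+D_T$ and $f(n)>\log T$. Since $m_r\ge n>D_T$, the leader is arm 1, and (1) gives $\xi_{k,r}>\log T$. Thus

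$$N_k(T)\le1+L+D_T+\#\{n:f(n)\le\log T\}+\#\{r<T:\xi_{k,r}>\log T\}.$$

The last term has expectation at most 1. ∎

## B Technical results on the Dirichlet distribution

**Proof of Lemma 3.** If the average of the data is at least $\mu$, then $\pi=1$. In that case (ii) is trivial and (i) is the AM–GM inequality.

Otherwise, write $w_i=R_i/\sum_jR_j$ with independent standard exponential $R_i$, and put $Z=\sum_{i\le n}R_i(\mu-x_i)$. The winning probability is nondecreasing in the bonus. For a bonus $\mu+c$ with $c>0$, it equals

$$\mathbb P(cR_{n+1}\ge Z)=\mathbb E[e^{-Z_+/c}].$$

Recall that $\mathbb E[e^{-tR_i}]=1/(1+t)$ for $t>-1$.

For (i), take $c=\beta-\mu$ and use $Z_+\ge Z$, which is an equality if all $x_i<\mu$.

For (ii), put $y_i=(\mu-x_i)_+$, take $c=\frac\rho n\sum_iy_i>0$, and use $Z_+\le\sum_iR_iy_i$. By AM–GM,

$$1/\pi\le\prod_i(1+y_i/c)\le(1+1/\rho)^n.\qquad∎$$

**Proof of Lemma 4.** Let $\bar\mu=\mathbb E[X_1]$. Lowering $a$ if necessary, choose $\theta'$ with $a<\theta<\theta'<\bar\mu$, and an integer $M\ge(B-a)/(\bar\mu-\theta')$.

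*Coupling.* We use the order-statistics form of the index found in Learned-Miller and Thomas (2019). Let $F$ be the distribution function of $X_1$, and write $X_i=F^{-1}(U_i)$ with $U_1,\dots,U_n$ independent and uniform on $[0,1]$. The order statistics satisfy $F(X_{(i)})\ge U_{(i)}$.

The weights are exchangeable, so we may attach them to the sorted data. We generate them as the $n+1$ spacings of an independent uniform sample $V_1,\dots,V_n$. Put $X_{(n+1)}=B$ and $\delta_i=X_{(i+1)}-X_{(i)}\ge0$. By summation by parts, the index equals

$$B-\sum_{i=1}^nV_{(i)}\delta_i,\qquad\text{whereas}\qquad\bar\mu=B-\int_a^BF(x)\,dx\le B-\sum_{i=1}^nU_{(i)}\delta_i .$$

*Counting.* Let $h(U)$ be the histogram of $U$ over $M$ equal subintervals of $[0,1]$, and let $P$ be its probability mass function. If $h(V)=h(U)$, then $V_{(i)}\le U_{(i)}+1/M$ for all $i$, so the index is at least $\bar\mu-(B-a)/M\ge\theta'$. Hence $g_n(\theta')\ge P(h(U))$. Summing over the possible histograms gives

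$$\mathbb E\Big[\frac1{g_n(\theta')}\Big]\le\sum_h\frac{P(h)}{P(h)}\le(n+1)^M.$$

*Raising the exponent.* Let $A_\mu$ be the convex set of weights for which the index is at least $\mu$. Its normalized volume is $g_n(\mu)$, and $A_a$ is the whole simplex. For $t=(\theta-a)/(\theta'-a)\in(0,1)$, linearity of the index gives $tA_{\theta'}+(1-t)A_a\subset A_\theta$. The Brunn–Minkowski inequality,

$$\mathrm{vol}(tA+(1-t)A')\ge\mathrm{vol}(A)^t\,\mathrm{vol}(A')^{1-t}\quad\text{for compact convex }A,A',$$

yields $g_n(\theta)\ge g_n(\theta')^t$. Take $q=1/t$. ∎

## C Regret bounds of Section 3.2

### C.1 Proof of Theorem 5

Steps 1 and 2 already give everything that the argument of BSM establishes. Step 3 serves only to sharpen the remainder.

**Step 1: conditions (C1) and (C2).** Hoeffding's inequality gives (C1). Apply Lemma 4 to $\nu_1$ with $B=B_1$.

If one of the first $n$ rewards of arm 1 is at least $B_1-\gamma$, its bonus is at least $B_1$. Then $\pi_{1,n}(\mu)\ge g_n(\theta)$ for all $\mu\le\theta$. The opposite event has probability at most $(1-p)^n$, and on it we use Lemma 3(ii). By Hölder's inequality,

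$$\mathbb E[Q_n]\le\big[(1-p)(1+1/\rho)\big]^n+\mathbb P(\hat\mu_{1,n}<\theta)^{1-1/q}\,(n+1)^{M/q}.$$

The first term is summable because $\rho>(1-p)/p$, and the second by (C1).

**Step 2: the first-order term.** Write $X_i=X_{k,i}$ and $\phi(x,\beta,\mu)=\log\frac{\beta-x}{\beta-\mu}$. The dual formula of Honda and Takemura (2010, 2015) states that, for a law $\nu$ with bounded support in $(-\infty,B]$ and $\mu<B$,

$$\mathcal K_{\inf}^B(\nu,\mu)=\max_{0\le\lambda\le1/(B-\mu)}\mathbb E_\nu[\log(1-\lambda(X-\mu))].$$

For $(\nu_k,\mu_1)$ the derivative at $\lambda=0$ is $\Delta_k>0$, so the maximizer $\lambda$ is positive. With $\beta=\mu_1+1/\lambda$ we get

$$\beta\ge\max(u,v),\qquad\mathbb E[\phi(X_1,\beta,\mu_1)]=\kappa>0.$$

Since $\beta>\max(B_k,\mu_1)$, the first and second derivatives of $\phi(x,\cdot,\cdot)$ are bounded near $(\beta,\mu_1)$, uniformly over the support of $\nu_k$. Define two random walks with bounded steps,

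$$S_n=\sum_{i\le n}\phi(X_i,\beta,\mu_1),\qquad W_n=\rho\sum_{i\le n}\big((\mu_1-X_i)_+-d_k\big).$$

By (2), there is an integrable $L$ such that $|S_n-\kappa n|$, $|W_n|$ and $n|\hat\mu_{1,n}-\mu_1|$ are at most $n^{2/3}$ for all $n\ge L$. We may take $L$ larger than any given constant.

For $m\ge n\ge L$, the bonus of arm $k$ with $n$ samples against the threshold $\hat\mu_{1,m}$ is at most

$$\max(u,\ v+W_n/n)+(1+\rho)m^{-1/3},\tag{3}$$

and hence at most $\beta+(2+\rho)n^{-1/3}$. Lemma 3(i) at this last value, together with the Lipschitz property of $\phi$, gives

$$-\log\pi_{k,n}(\hat\mu_{1,m})\ge S_n-Cn^{2/3}\ge\kappa n-Cn^{2/3}.\tag{4}$$

Corollary 2 now yields $\mathbb E[N_k(T)]\le\log T/\kappa+O((\log T)^{2/3})$.

**Step 3: the remainder.** We examine the last pull of arm $k$, a device used for deterministic indices by Saber et al. (2020), among others. We linearize in the bonus, as in nonlinear renewal theory (Lai and Siegmund, 1977).

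*Linearization.* Set

$$t_n=\begin{cases}0&\text{if }v<\beta,\\ W_n/n&\text{if }u<v=\beta,\\ (W_n)_+/n&\text{if }u=v=\beta.\end{cases}$$

In each case, the maximum in (3) is at most $\beta+t_n$ for $n\ge L$. Let $s=\mathbb E[\partial_\beta\phi(X_1,\beta,\mu_1)]$ and define

$$W_n'=\sum_{i\le n}\partial_\beta\phi(X_i,\beta,\mu_1)-sn,\qquad\Gamma_n=W_n^2+(W_n')^2,\qquad Y_n=S_n+s\,nt_n,\quad Y_0=0 .$$

The steps of $Y$ are bounded by a constant $A$. Apply Lemma 3(i) at $\beta+t_n+(1+\rho)m^{-1/3}$, then Taylor's formula and $|nt_n|\le|W_n|$. For $m\ge n\ge L$,

$$\begin{aligned}-\log\pi_{k,n}(\hat\mu_{1,m})&\ge S_n+t_n(sn+W_n')-Cnt_n^2-Cnm^{-1/3}\\&\ge Y_n-C\Gamma_n/n-Cnm^{-1/3}.\end{aligned}\tag{5}$$

The inequality $\xi_{k,r}\le3\log r$ holds quickly, so we may assume it for $r\ge L$. Suppose that arm $k$, holding $n\ge L$ samples, beats leader 1 after round $r$, and put $m=m_r$. By (1) and (4),

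$$\kappa n-Cn^{2/3}\le3\log r\le3\log(Km),$$

so $nm^{-1/3}\le C$. Since $Y$, $W$ and $W'$ have bounded steps, (1) and (5) give

$$Y_{n+1}\le\xi_{k,r}+C+C\,\Gamma_{n+1}/(n+1).\tag{6}$$

*The last pull.* For large $T$, let $n_0=\lfloor(\log T)/A\rfloor\ge1$ and $\tau=\max(N_k(T),n_0)$. We claim that

$$Y_\tau\le\log T+\sum_{r<T}(\xi_{k,r}-\log T)_++A(L+D_T+1)+C+C\,\Gamma_\tau/n_0 .\tag{7}$$

If $\tau=n_0$ or $\tau\le L+D_T+1$, this follows from $Y_\tau\le A\tau$. Otherwise, the last pull of arm $k$ was decided when it held $\tau-1>L+D_T$ samples. The leader was then arm 1, and (6) gives (7).

*Wald's identities.* Condition on the other arms' rewards and on all the algorithm's random variables. The algorithm decides to request $X_{n+1}$ before seeing it, so $\tau$ is a bounded stopping time for $(X_i)$. Wald's first and second identities give

$$\mathbb E[S_\tau]=\kappa\mathbb E[\tau],\qquad\mathbb E[W_\tau]=0,\qquad\mathbb E[\Gamma_\tau]\le C\mathbb E[\tau].$$

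In particular, $\mathbb E[(W_\tau)_+]\le C\sqrt{\mathbb E[\tau]}$. The sum in (7) has expectation at most 1, and $\mathbb E[L+D_T]\le C$ by Theorem 1 and Step 1. Taking expectations in (7),

$$\kappa\mathbb E[\tau]\le\log T+C+C\,\frac{\mathbb E[\tau]}{n_0}+C\,\mathbf 1(u=v)\sqrt{\mathbb E[\tau]}.$$

By Step 2, $\mathbb E[\tau]=O(\log T)=O(n_0)$. Since $N_k(T)\le\tau$, both claims follow. ∎

**Remarks.** We used $\gamma>0$ only to ensure $\beta>B_k$. If $\gamma=0$, the hypothesis of BSM puts an atom at $B_k$, which also forces $\beta>B_k$, so the proof still applies.

The constant bonus $B$, for a known common bound $B>\mu_1$, is simpler still. Step 1 has no exceptional event, and Step 2 applies with any $\beta>B$ for which $S_n$ has positive drift. Optimizing over $\beta$ matches the lower bound of Section 1.

### C.2 Proof of Theorem 6

Chernoff's bound gives (C1). Lemma 3(ii) gives $\mathbb E[Q_n]\le e^{-nI_1(\theta)}(1+1/\rho_n)^n$, so (C2) holds.

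Write $X_i=X_{k,i}$. The sequence $z_n$ is nondecreasing and $\mathbb P(X_1>z_n)\le(n\log n)^{-2}$. The probability that $\max_{i\le n'}X_i>z_{n'}$ for some $n'\ge n$ is therefore at most

$$n\,\mathbb P(X_1>z_n)+\sum_{i>n}\mathbb P(X_1>z_i)\le\frac2{n\log^2n}.$$

This is summable, so $\max_{i\le n}X_i\le z_n$ holds quickly. We also apply (2) to $X_i$, to $X_i^2$, to $(\mu_1-X_i)_+$ and to the rewards of arm 1.

Fix $\eta>0$ and note that $c_n\to\infty$. There is thus an integrable $L$ such that, for $m\ge n\ge L$ and $\mu=\hat\mu_{1,m}$, the bonus and all of $X_1,\dots,X_n$ are at most $\mu+(1+\eta)c_n$. Apply Lemma 3(i) with $\beta=\mu+(1+2\eta)c_n$. Since $\log(1+y)\ge y-C_\eta y^2$ for $y\ge-\frac{1+\eta}{1+2\eta}$,

$$-\log\pi_{k,n}(\mu)\ge\sum_{i\le n}\log\Big(1+\frac{\mu-X_i}{(1+2\eta)c_n}\Big)\ge\frac n{(1+2\eta)c_n}\Big(\Delta_k-2n^{-1/3}-\frac{C'_\eta}{c_n}\Big).$$

For $\eta$ small and $L$ large, this is at least $(\Delta_k-\delta)n/c_n$, and Corollary 2 gives the bound. Light tails imply $z_n\le C\log n$. If also $\rho_n=O(\log n)$, then $c_n=O(\log n)$, which gives the last claim. ∎

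## D Examples justifying the amendments

### D.1 The mass condition is needed for arm 1

Take $\nu_1=(1-p')\delta_0+p'\delta_{2/p'}$, $\nu_2=\delta_1$ and $\gamma\le1$, with $p'$ so small that $(1-p')(1+1/\rho)>1$. While arm 1 has seen only zeros, arm 2 leads. With $n$ zeros, arm 1 wins with probability $(1+1/\rho)^{-n}$, by the equality case of Lemma 3(i).

Let $n=\lceil\log(2T)/\log(1+1/\rho)\rceil$. Given that its first $n$ rewards are zero, arm 1 gets at most $n$ pulls in $T$ rounds with probability at least $1/2$. Hence $\mathbb E[N_2(T)]\ge\frac12(1-p')^n(T-n)$, which grows as a positive power of $T$. This also shows that the threshold $(1-p)/p$ in Theorem 5 cannot be lowered.

### D.2 The remainder when $u=v$

Take $\nu_1=\delta_2$, $\nu_2=\mathrm{Bernoulli}(1/2)$, $\gamma=4$, $\rho=2$ and $p=1/2$. All hypotheses of BSM hold, and arm 1 always leads. In the notation of Appendix C.1, $u=v=\beta=5$, $W$ is a simple random walk, and the bonus equals $5+(W_n)_+/n\in[5,6]$.

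Put $H_n=-\log\pi_{2,n}(2)$. Lemma 3(i) holds with equality, and $\partial_\beta\phi(x,\cdot,2)\le-1/20$ on $[5,6]$ for $x\in\{0,1\}$. Hence

$$n\log\tfrac54\le H_n\le n\log\tfrac53,\qquad H_n\le S_n-\tfrac1{20}(W_n)_+ .$$

Let $\sigma$ be the first $n$ with $H_n\ge\log(T/\log^2T)$. For large $T$, we have $c\log T\le\sigma\le C\log T$ with $c>0$. By Wald's identity, and because $(W_n)_+$ is a submartingale,

$$\kappa\mathbb E[\sigma]\ge\log T-2\log\log T+\tfrac1{20}\mathbb E[(W_{\lfloor c\log T\rfloor})_+]\ge\log T+c'\sqrt{\log T}$$

for some $c'>0$.

Given the rewards, the expected number of rounds before arm 2 holds $\sigma$ samples is at most $1+\sum_{n<\sigma}(1+e^{H_n})=O(T/\log T)$. Markov's inequality gives $\mathbb P(N_2(T)<\sigma)=O(1/\log T)$. Therefore

$$\mathbb E[N_2(T)]\ge\mathbb E[\sigma]-O(1)\ge\frac{\log T+c'\sqrt{\log T}}\kappa-O(1).$$

### D.3 The supremum in Theorem 1

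Let $\nu_1$ be uniform on $[0,1]$. Let $\nu_2$ be a nonatomic law on a compact set $E\subset[0.1,0.2]$ that is linearly independent over $\mathbb Q$ (Mycielski, 1964). Its samples are almost surely distinct, and an average of $m$ distinct points of $E$ determines $m$.

We can therefore choose the bonus as follows. With a single observation $x<\min(0.1,1/m)$, the index exceeds such an average with probability $\frac14\sqrt{x/m}$. In all other cases, it exceeds the threshold with probability at least $1/2$.

For each fixed $\mu\in J$, the expectation of $\mathbf 1(\hat\mu_{1,n}\le\mu)/\pi_{1,n}(\mu)$ is at most $2+\int_0^{1/m}4\sqrt{m/x}\,dx=10$ for $n=1$. It is at most $2e^{-nI_1(\theta)}$ for $n\ge2$. With the supremum outside the expectation, the decomposition would thus give $\mathbb E[N_2(T)]-n_2(T)=O(1)$.

However, $\sum_{m<1/x}\frac14\sqrt{x/m}\le\frac12$. So, given $X_{1,1}=x<0.1$, with probability at least $1/2$ arm 2 is pulled as the leader at least $\min(T,1/x)-1$ times. Integrating over $x$ gives $\mathbb E[N_2(T)]-n_2(T)\ge\frac12\log T-O(1)$, so that form of the decomposition fails for this bonus.
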